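\documentclass[10pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Top}{Top}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Worst-Case Rank Aggregation via Lehmer and Merge Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lehmer code aggregator of Li, Mazumdar and Milenkovic encodes rankings as vectors, takes the median of each coordinate, and decodes. We give the first worst-case guarantee for this method: after one random relabeling of the items, it is a $3$-approximation for Kemeny aggregation, in expectation, on every input. We also classify the alternatives. Consider any encoding of rankings, of any length, in which a coordinatewise median of codewords is again a codeword. We prove that the resulting rule satisfies the mutual majority criterion if and only if it comes from merging along a binary tree. The approximation ratio of such a rule is proportional to the height of its tree, and Lehmer codes are the only members of the family with independent coordinates. In this family the best ratio for $n$ items is therefore $\Theta(\log n)$ for fixed codes, $\Theta(n)$ for fixed codes with independent coordinates, and constant for random codes. Constant-factor guarantees also hold for top-$k$ sets and for partial rankings.
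\end{abstract}

\section{Introduction}

In rank aggregation one is given $m$ rankings of $n$ items and asked for a single ranking that represents them. The standard objective, due to Kemeny~\cite{kemeny}, is the total Kendall $\tau$ distance to the inputs. Minimizing it is NP-hard~\cite{dwork}. Several constant-factor approximations are known~\cite{ailon,coppersmith}, as is an approximation scheme~\cite{kenyon}.

The source of the difficulty is Condorcet's paradox. Pairwise comparisons constrain one another, so separate majority votes on them need not produce a ranking. Li, Mazumdar and Milenkovic~\cite{li} avoided the paradox by changing coordinates. Their Lehmer code aggregator (LCA) votes separately on the entries of the Lehmer code, and every outcome of these votes describes a permutation. The method is fast and fully parallel, and it has since been used in label ranking~\cite{korba} and federated aggregation~\cite{sima}. Its aggregation guarantees, however, concern only samples from Mallows models. The worst case was left open in~\cite{li}, and the same gap is noted in~\cite{sima}.

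Two questions arise. How accurate can coordinatewise voting on rankings be? And is the Lehmer code the right system of coordinates, or just one choice among many? To address both, we consider every encoding of permutations by real vectors that is closed under coordinatewise medians. We impose one classical requirement, the \emph{mutual majority criterion}: if most voters have the same set of $k$ best items, then so does the output. Kemeny's rule meets this requirement. For the codes in question, it turns out to be equivalent to having any finite approximation ratio for the top-$k$ sets. Our results are as follows.

\begin{enumerate}
\item There are exactly $(2n-3)!!$ such rules, one for each rooted binary tree whose leaves are the items. The rule of a tree votes on how the two subtrees of each node are interleaved. If the coordinates of the code are independent, it must be a Lehmer code (Theorem~\ref{thm:class}).
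\item The rule of a tree of height $h$ has approximation ratio between $h$ and $8h+1$. Balanced trees attain the optimal order $\log n$, while every fixed Lehmer code has ratio at least $n-1$ (Theorem~\ref{thm:height}).
\item With randomly relabeled items, the median LCA has ratio at most $3$. No random choice among the above codes with independent coordinates has a better ratio (Theorem~\ref{thm:three}). Constant ratios persist for partial rankings (Theorem~\ref{thm:partial}).
\end{enumerate}

Section~\ref{sec:prelim} sets up notation, and Section~\ref{sec:alg} presents the algorithms and discusses related work. Section~\ref{sec:analysis} states the results together with the main lemmas. Section~\ref{sec:compare} compares the guarantees. All proofs are in the Appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $n\ge2$, and let $\Sn$ be the set of permutations of $[n]=\{1,\dots,n\}$. The position of item $x$ in $\sigma$ is $\sigma(x)$, with position $1$ at the top. We often write a permutation as a word that lists the items from top to bottom. The order that $\sigma$ induces on $Q\subseteq[n]$ is $\sigma_Q$, and $\Top_k(\sigma)$ is the set of the $k$ highest items. For $\emptyset\ne T\subsetneq[n]$, put
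\[
F_T=\{\sigma\in\Sn:\Top_{|T|}(\sigma)=T\}.
\]

The Kendall distance $d_\tau(\sigma,\pi)$ counts the pairs that $\sigma$ and $\pi$ order differently. The Spearman footrule is
\begin{equation}\label{eq:foot}
d_S(\sigma,\pi)=\sum_x|\sigma(x)-\pi(x)|=\sum_k|\Top_k(\sigma)\sd\Top_k(\pi)|,
\end{equation}
and $d_\tau\le d_S\le2d_\tau$ by~\cite{diaconis}. A \emph{partial ranking} is an ordered partition of $[n]$ into buckets of tied items. The Kemeny metric $d_K$ charges $1$ for each oppositely ordered pair and $1/2$ for each pair tied in exactly one of the two rankings. The footrule extends to partial rankings by giving each item the average position of its bucket, and then $d_K\le d_S\le 2d_K$ by~\cite{fagin}.

For a profile $\Sigma=(\sigma_1,\dots,\sigma_m)$ of permutations, define
\[
D(\Sigma,\pi)=\sum_{i=1}^m d_\tau(\sigma_i,\pi),\qquad
D_k(\Sigma,\pi)=\sum_{i=1}^m|\Top_k(\sigma_i)\sd\Top_k(\pi)|.
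\]
The \emph{Kemeny ratio} of a rule with output $\hat\sigma$ is the least $C$ such that $\E D(\Sigma,\hat\sigma)\le C\min_\pi D(\Sigma,\pi)$ for all profiles. Its \emph{top-set ratio} is the least $C$ for which the same holds for every $D_k$. The expectation is over the random choices of the rule, if it makes any.

A \emph{closed code} is an injection $f:\Sn\to\mathbb R^N$, for any $N$, such that the coordinatewise median of any odd number of codewords, with repetition allowed, is a codeword. Its \emph{rule} maps a profile of odd size to the permutation encoded by this median. The code has \emph{independent coordinates} if its image is a Cartesian product of subsets of $\mathbb R$. Such a code is automatically closed. A rule satisfies the \emph{mutual majority criterion} if its output lies in $F_T$ whenever more than half of the inputs do. A \emph{random code} is a closed code drawn independently of the profile.

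The \emph{Lehmer code}
\[
\bfc_\sigma(x)=|\{y<x:\sigma(y)>\sigma(x)\}|
\]
is a bijection from $\Sn$ onto $\prod_{x=1}^n\{0,\dots,x-1\}$, so it has independent coordinates. It is decoded by inserting the items $1,2,\dots,n$ in turn, each $x$ above exactly $\bfc_\sigma(x)$ of its predecessors. Relabeling the items changes the insertion order and gives another Lehmer code.

\section{Aggregation Algorithms}\label{sec:alg}

We describe the input by a probability distribution $\lambda$ on $\Sn$. For a profile of permutations, $\lambda$ is the empirical distribution. For partial rankings, $\lambda$ picks a uniformly random voter and breaks that voter's ties uniformly at random. When a median is not unique we take the lower one; consistently taking the upper one works equally well. In both cases the median is monotone and commutes with adding a constant.

Let $\cT$ be a rooted binary tree with leaf set $[n]$, in which every internal node has two children. Identify each node with the set of leaves below it. For an internal node $S$ with children $A$ and $B$, define
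\[
p_\sigma(S,k)=|A\cap\Top_k(\sigma_S)|,\qquad 0\le k\le|S|.
\]
These numbers form the \emph{merge code} of $\cT$. Call a sequence indexed by $0,\dots,|S|$ \emph{valid} if it rises from $0$ to $|A|$ in steps of $0$ or $1$. Valid sequences correspond to the ways of interleaving $\sigma_A$ with $\sigma_B$, so choosing one at each node specifies exactly one permutation. The two properties of the median show that a median of valid sequences is valid. Hence the merge code is closed.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: The merge rule of a tree $\cT$}\\
\textbf{Input:} a distribution $\lambda$ on $\Sn$.\\
1: For each internal node $S$ and each $k$, let $\hat p(S,k)$ be the median of $p_\sigma(S,k)$ for $\sigma\sim\lambda$.\\
2: From the leaves upward, interleave the lists of the children of $S$ according to $\hat p(S,\cdot)$.\\
\textbf{Output:} the list $\hat\sigma$ at the root.\\
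\hline
\end{tabular}
\end{center}

For odd profiles it does not matter which child is called $A$. For a balanced tree and $m$ permutations, Algorithm~1 takes $O(mn\log n)$ time, and all the medians can be computed in parallel.

A \emph{caterpillar} is a tree in which every internal node has a leaf as a child. After relabeling, its internal nodes are $[2],\dots,[n]$. Taking $A=\{t\}$ at the node $[t]$, we see that $p_\sigma([t],k)$ is the indicator of $\bfc_\sigma(t)\ge t-k$. The merge rule of a caterpillar is thus the median LCA of~\cite{li}. Our second algorithm is that method preceded by a shuffle of the labels.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 2: The shuffled LCA}\\
\textbf{Input:} a distribution $\lambda$ on $\Sn$.\\
1: Draw independent uniform times $U_x\in(0,1)$, and let $I_x=\{y:U_y<U_x\}$.\\
2: Let $\hat\bfc(x)$ be the median of $\bfc_\sigma(x)=|\{y\in I_x:\sigma(y)>\sigma(x)\}|$ for $\sigma\sim\lambda$.\\
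3: Insert the items in order of time, each $x$ above exactly $\hat\bfc(x)$ items of $I_x$.\\
\textbf{Output:} the resulting permutation $\hat\sigma$.\\
\hline
\end{tabular}
\end{center}

For a partial ranking, random tie-breaking makes $\bfc_\sigma(x)$ uniform on the interval of its possible values. Step~2 then uses exactly the fractional votes of~\cite{li}, and no sampling is needed.

\medskip\noindent\textbf{Discussion.}
Closed codes are finite median algebras~\cite{bandelt}. Nehring and Puppe~\cite{nehring} identified these structures as the ones on which issue-by-issue majority voting is consistent. Our question is which of them can be placed on the set of all rankings.

Merge codes are not new as combinatorial objects. Bouvel, Ferrari and Tenner~\cite{bouvel} showed that the coordinatewise order on Lehmer codes is a distributive lattice between the weak and Bruhat orders. Schwob~\cite{schwob} showed that all such lattices are indexed by binary trees; in our language, they come from merge codes. His theorem is the closest precedent for our classification. In those lattices every $F_T$ is an interval, so they satisfy our hypothesis. We assume neither a lattice nor a reference order, and we do not use his result.

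The zigzag permutation in our lower bound was used by Wang, Mazumdar and Wornell~\cite{wang} to show that nearby inversion vectors can encode distant permutations. The passage from permutations to bucket orders follows the sorting argument of Fagin et al.~\cite{fagin}.

\section{Analysis of the Worst Case}\label{sec:analysis}

We begin with the classification. Trees are unordered and their leaves are labeled.

\begin{theorem}\label{thm:class}
For the rule of a closed code $f$ on $\Sn$, the following are equivalent.
\begin{enumerate}
\item[1)] It satisfies the mutual majority criterion.
\item[2)] Its top-set ratio is finite.
\item[3)] It is the merge rule of a rooted binary tree with leaf set $[n]$.
\end{enumerate}
The tree is unique, so there are $(2n-3)!!$ such rules. If these conditions hold and $f$ has independent coordinates, then $f$ is a Lehmer code, up to relabeling the items, reordering the coordinates, adding or deleting constant coordinates, and applying a strictly monotone map to each coordinate.
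\end{theorem}

The proof studies the binary questions on which the code votes. A \emph{wall} is a partition of $\Sn$ into two nonempty \emph{sides} $\{f_j\le\theta\}$ and $\{f_j>\theta\}$. Equal partitions count as one wall. The output of the rule is the unique permutation on the majority side of every wall, so the walls determine the rule.

Write $\mu(\sigma,\pi,\rho)$ for the output on three permutations. A set $C$ is \emph{convex} if $\mu(\sigma,\pi,\rho)\in C$ for all $\sigma,\pi\in C$ and $\rho\in\Sn$. The code is \emph{admissible} if every $F_T$ is convex. Each of 1) and 2) implies admissibility.

We view $\Sn$ as a graph whose edges are the swaps of adjacent items. Permuting three consecutive items while fixing the others traces out a \emph{hexagon} in this graph. The first lemma shows that an admissible code resolves the Condorcet paradox in each hexagon by singling out one item, and that these local choices fit together. We say that a tree \emph{displays} $ab|c$ if some node contains $a$ and $b$ but not $c$.

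\begin{lemma}\label{lem:hex}
Let $f$ be admissible.
\begin{enumerate}
\item[1)] In every hexagon, the three moving items can be named $a,b,c$ so that the walls induce exactly the partitions ``$a$ above $b$'', ``$c$ first of the three'' and ``$c$ last of the three''. We call $ab|c$ the \emph{type} of the hexagon.
\item[2)] There is a single tree that displays the type of every hexagon.
\end{enumerate}
\end{lemma}

The second lemma lets us recover a whole wall by following it through the short cycles of the graph.

\begin{lemma}\label{lem:conn}
If $f$ is admissible, then each side of each wall induces a connected subgraph of $\Sn$.
\end{lemma}

We next determine the accuracy of every rule in the classification, up to a constant factor. The \emph{height} of a tree is the largest number of edges from the root to a leaf.

\begin{theorem}\label{thm:height}
The merge rule of a tree of height $h$ has Kemeny ratio in $[h,\,8h+1]$ and top-set ratio in $[h-1,\,4h+1]$. Consequently:
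\begin{enumerate}
\item[1)] The best top-set ratio of any closed code is $\Theta(\log n)$. For codes with independent coordinates it is $\Theta(n)$.
\item[2)] The same holds for the Kemeny ratio among codes that satisfy the mutual majority criterion.
\end{enumerate}
\end{theorem}

The upper bounds hold because an item that a voter misplaces is charged only to its ancestors in the tree. In a randomly labeled caterpillar, most of these charges are rarely incurred.

\begin{lemma}\label{lem:top}
Fix $T\subseteq[n]$ with $|T|=k$, and let $\eta=\E_{\sigma\sim\lambda}|\Top_k(\sigma)\sd T|$.
\begin{enumerate}
\item[1)] For a tree of height $h$, the output of Algorithm~1 satisfies $|\Top_k(\hat\sigma)\sd T|\le4h\eta$.
\item[2)] The output of Algorithm~2 satisfies $\E|\Top_k(\hat\sigma)\sd T|\le8\eta$.
\end{enumerate}
\end{lemma}

For the Kemeny objective, a direct analysis of Algorithm~2 gives a much better constant. Let $m_{xy}$ be the number of voters who rank $x$ above $y$.

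\begin{theorem}\label{thm:three}
For every profile $\Sigma$ of permutations, the output of Algorithm~2 satisfies
\[
\E D(\Sigma,\hat\sigma)\le3\sum_{x<y}\min(m_{xy},m_{yx})\le3\min_{\pi\in\Sn}D(\Sigma,\pi).
\]
Its top-set ratio is at most $9$. Moreover, on odd profiles, Algorithm~2 minimizes both ratios among all random codes with independent coordinates and finite top-set ratio.
\end{theorem}

The idea is that an item inserted at time $p$ sees earlier items spaced about $1/p$ apart. A unit error in its coordinate should therefore move it by about $1/p$ positions. The obstacle is that the errors and the spacings depend on the same random times. Monotonicity of the median shows that this dependence has the favorable sign.

\begin{lemma}\label{lem:decode}
For every $\lambda$ and every fixed $\pi\in\Sn$, the output of Algorithm~2 satisfies
\[
\E\, d_\tau(\hat\sigma,\pi)\le\sum_{x\in[n]}\E\Big[\Big(\frac2{U_x}-1\Big)\,|\hat\bfc(x)-\bfc_\pi(x)|\Big].
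\]
\end{lemma}

Finally, we turn to inputs with ties. To obtain an output with ties, we cut $\hat\sigma$ into consecutive buckets so as to minimize the total Kemeny distance. The change in cost is additive over the buckets, so dynamic programming finds the best cut in polynomial time.

\begin{theorem}\label{thm:partial}
Let $\sigma_1,\dots,\sigma_m$ be partial rankings, and measure an output $\rho$ by $\sum_id_K(\sigma_i,\rho)$. The expected cost of the output of Algorithm~2 is at most $3$ times that of the best permutation. After the best cut into buckets, it is at most $33$ times that of the best partial ranking.
\end{theorem}

\section{Performance Comparison}\label{sec:compare}

Table~\ref{tab} collects the guarantees. For comparison with other scoring methods, Borda's rule is a $5$-approximation~\cite{coppersmith} and Copeland's rule is a $4$-approximation (see~\cite{phung}). Algorithms that are not restricted to coordinatewise medians achieve smaller ratios~\cite{ailon,kenyon}, and we do not improve on those.

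\begin{table}[htb]
\centering
\caption{Worst-case ratios of coordinatewise median rules}\label{tab}
\medskip
\begin{tabular}{l|c|c|c}
Code & Independent coordinates & Kemeny ratio & Top-set ratio\\
\hline
Lehmer, fixed labels & yes & $\Theta(n)$ & $\Theta(n)$\\
Merge, height $h$ & only for caterpillars & $\Theta(h)$ & $\Theta(h)$\\
Merge, balanced & no, for $n\ge4$ & $\Theta(\log n)$ & $\Theta(\log n)$\\
Lehmer, random labels & yes & $\le3$ & $\le9$\\
Any other rule of a closed code & possibly & not determined & $\infty$
\end{tabular}
\end{table}

Two questions remain open. The first is the exact Kemeny ratio of Algorithm~2. It is at least $5/3$ for $n=3$. Indeed, take $r$ copies each of $abc$ and $bca$, and one copy of $cab$. The output is uniform on $\{acb,bac,cba\}$, with expected cost $10r/3+O(1)$ against an optimum of $2r+O(1)$. The second question is whether a fixed closed code can reach Kemeny ratio $o(\log n)$ by violating the mutual majority criterion. By Theorem~\ref{thm:class}, such a code would have no finite top-set ratio.

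\appendix

\section{Basic Facts about Walls}\label{app:facts}

In Appendices~\ref{app:facts}--\ref{app:conn} the code is admissible, and only medians of three codewords are used. A wall \emph{splits} a set if both sides meet it, and it \emph{cuts} an edge if it splits the two endpoints. It \emph{separates} two sets if they lie on opposite sides. Any two distinct permutations are separated by a wall, since $f$ is injective. Facts (A) and (B) below are standard for median algebras~\cite{bandelt}.

\medskip\noindent\textbf{(A)} \emph{Sides of walls are convex, and so are intersections of convex sets. Three pairwise intersecting convex sets have a common point.}

The first two claims follow from the definition. For the third, take the median of one point from each pairwise intersection.

\medskip\noindent\textbf{(B)} \emph{Two disjoint nonempty convex sets $C,C'$ are separated by a wall.}

Choose $\sigma\in C$ and $\pi\in C'$ separated by as few walls as possible. Let $\sigma'\in C$. The walls separating $\mu(\sigma,\sigma',\pi)\in C$ from $\pi$ are those that separate both $\sigma$ and $\sigma'$ from $\pi$. By minimality, every wall separating $\sigma$ from $\pi$ has $\sigma'$ on the side of $\sigma$. The same argument applies to $C'$.

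\medskip\noindent\textbf{(C)} \emph{Each edge $\{\sigma,\pi\}$ is cut by exactly one wall. If the edge swaps positions $k$ and $k+1$, this wall separates $F_{\Top_k(\sigma)}$ from $F_{\Top_k(\pi)}$.}

The edge is the intersection of the sets $F_{\Top_j(\sigma)}$ with $j\ne k$, so it is convex. If two distinct walls cut it, some $\rho$ lies with $\sigma$ for one of them and with $\pi$ for the other. Then $\mu(\sigma,\pi,\rho)\notin\{\sigma,\pi\}$, a contradiction. The second claim follows from (B) and uniqueness.

\medskip\noindent\textbf{(D)} A \emph{block} is the set of permutations obtained from a given one by permuting a set $Q$ of consecutive items. It is an intersection of sets $F_T$, so it is convex. The restriction of $f$ to a block is an admissible code on the orders of $Q$. Its walls are induced by the walls of $f$ that split the block. Since the block is connected, (C) shows that distinct such walls induce distinct partitions. Also, composing $f$ with the reversal of rankings preserves admissibility.

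\section{Proof of Lemma~\ref{lem:hex}}

Let $P_a=F_{\{a\}}$ be the set of permutations with $a$ first. By (B) and (C), exactly one wall $W_{ab}$ separates $P_a$ from $P_b$. It is the wall of every edge that swaps $a$ and $b$ in the first two positions.

\medskip\noindent\textbf{Step 1: one hexagon.}
By (D) we may take $n=3$. Suppose that $W_{ab}$ splits $P_c$. It then differs from $W_{ac}$ and $W_{bc}$, so it cuts neither $\{acb,cab\}$ nor $\{bca,cba\}$. Hence it is ``$a$ above $b$''. If $W_{ab}$ does not split $P_c$, it is ``$a$ first'' or ``$b$ first''.

The first case cannot occur for all three pairs, because $\mu(abc,bca,cab)$ would be cyclic. After renaming, ``$c$ first'' is therefore a wall, and it equals $W_{ac}=W_{bc}$. Each of ``$a$ first'' and ``$b$ first'' would share an edge with this wall. So $W_{ab}$ is ``$a$ above $b$''.

The remaining edges are $\{acb,abc\}$ and $\{bca,bac\}$. A wall cuts an even number of edges of a cycle, so a single wall cuts both. It is ``$c$ last''. This proves 1).

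\medskip\noindent\textbf{Step 2: hexagons at the top.}
Call a hexagon \emph{leading} if its items occupy the first three positions, and \emph{trailing} if they occupy the last three. By Step~1 and (D), a leading hexagon has type $ab|c$ exactly when $W_{ac}=W_{bc}$. In particular, the order of the other items is irrelevant. In this case $W_{ab}$ splits $P_c$. In the other two cases $W_{ab}$ equals $W_{ac}$ or $W_{bc}$, and does not split $P_c$.

Choose $a,b$ so that $S=\{x:W_{ab}\text{ does not split }P_x\}$ is as large as possible. Divide $S$ into $A\ni a$ and $B\ni b$ according to the side containing $P_x$. Then $W_{a'b'}=W_{ab}$ for all $a'\in A$ and $b'\in B$.

Suppose that some item $c$ lies outside $S$. Each triple $a',b',c$ then has leading type $a'b'|c$, so $W_{ca'}=W_{cb'}$. Thus all the walls $W_{cx}$ with $x\in S$ coincide. This wall splits no $P_x$ with $x\in S\cup\{c\}$, contrary to maximality.

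Hence $A\cup B=[n]$. In a triple meeting both parts, the item singled out is the one that is alone in its part. Apply the argument recursively to a block with $A$ on top and to a block with $B$ on top, and join the two resulting trees at a new root. We obtain a tree $L$ that displays all leading types. By reversal, some tree $R$ displays all trailing types.

\medskip\noindent\textbf{Step 3: $L=R$ when $n=4$.}
We write $x[yz]w$ for the edge $\{xyzw,xzyw\}$, and similarly for the other positions. Two disjoint adjacent swaps generate a \emph{square} in the graph. Opposite edges of a square have the same wall. Indeed, each wall cuts an even number of its edges, and consecutive edges have different walls because their outer endpoints must be separated.

\emph{Case 1: one of the trees is a caterpillar.} By reversal and renaming, let $L=(((a,b),c),d)$. Put $W=W_{ac}=W_{bc}$. The leading types $ac|d$ and $bc|d$ show that $W$ cuts $d[ac]b$ and $d[bc]a$. The trailing hexagon $P_d$ therefore has type $ab|c$.

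Call two permutations \emph{mates} if $W$ is the only wall separating them. A permutation has at most one mate. The six members of $P_c$ have the following mates:
\[
\begin{array}{c|cccccc}
\text{member of }P_c&cbad&cbda&cdba&cabd&cadb&cdab\\
\hline
\text{mate}&bcad&bcda&bdca&acbd&acdb&adcb
\end{array}
\]
The third and sixth pairs are mates by the leading types $bc|d$ and $ac|d$. The other pairs are edges cut by $W$.

Suppose that the trailing hexagon $P_b$ does not have type $ac|d$. Let $\rho=bdac$ if its type is $cd|a$, and let $\rho=bacd$ if its type is $ad|c$. In both cases, the three walls of the hexagon give $\mu(bcad,bdca,\rho)=\rho$.

Now $\rho'=\mu(cbad,cdba,\rho)$ lies in $P_c$ by convexity. Its first two arguments are the mates of $bcad$ and $bdca$, so $\rho'$ lies with $\rho$ for every wall other than $W$. Thus $\rho$ is the mate of a member of $P_c$, which contradicts the table.

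So $R$ displays $ac|d$. By symmetry it displays $bc|d$, and we saw that it displays $ab|c$. This forces $R=L$.

\emph{Case 2: neither tree is a caterpillar.} If they differ, we may assume $L=((a,b),(c,d))$ and $R=((a,c),(b,d))$. Consider the edges
\[
[ab]cd,\quad c[ab]d,\quad c[ad]b,\quad d[ac]b,\quad db[ac],\quad bd[ac].
\]
Consecutive edges in this list have the same wall. The five reasons are the leading type $ab|c$, the trailing type $bd|a$, the leading type $cd|a$, the trailing type $ac|b$, and a square. The first edge is cut by $W_{ab}$. The last lies inside $P_b$, which $W_{ab}$ does not split. This is a contradiction.

\medskip\noindent\textbf{Step 4: all hexagons.}
Consider a hexagon on $a,b,c$ that is not leading, and let $d$ be the item immediately above the triple. Apply Step~3 to the block on $\{a,b,c,d\}$. It shows that moving $d$ to just below the triple preserves the type. Repeating this, we reach a leading hexagon. So $L$ displays every type. \qed

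\section{Proof of Lemma~\ref{lem:conn}}\label{app:conn}

Take a counterexample with $n$ as small as possible, and let $H$ be a disconnected side of a wall. Clearly $n\ge3$.

Every component $K$ of $H$ has an edge leaving it, and any such edge is cut by the wall. By (C), its endpoint in $K$ lies in some $F_T\subseteq H$. Since $F_T$ is connected, $F_T\subseteq K$.

Suppose that $F_T$ and $F_{T'}$ lie in different components. Take a block that has $T\cap T'$ on top, permutes $T\sd T'$ in the next positions, and has the other items at the bottom. It meets both $F_T$ and $F_{T'}$, so its intersection with $H$ is disconnected. By (D) and the minimality of $n$, we must have $T\sd T'=[n]$. That is, $T'$ is the complement $T^c$.

It follows that $H$ has exactly two components, $K\supseteq F_T$ and $K'\supseteq F_{T^c}$, and that they contain no other set of this form. In particular, every edge leaving $K$ starts in $F_T$.

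The set $\Sn\setminus F_T$ is connected. From any of its points we can reach the connected set $F_{T^c}$ by repeatedly swapping an item of $T^c$ above an adjacent item of $T$, and this never enters $F_T$. If $K$ met $\Sn\setminus F_T$, some edge would therefore leave $K$ from outside $F_T$. Hence $K=F_T$, and likewise $K'=F_{T^c}$.

By symmetry assume $|T|\ge2$, and pick $a\in T$. The convex sets $H$, $F_{T\setminus\{a\}}$ and $F_{[n]\setminus\{a\}}$ intersect pairwise, because $F_X$ meets $F_Y$ whenever $X\subseteq Y$. By (A) they share a permutation. This permutation both begins and ends with an item of $T$, so it is not in $H=F_T\cup F_{T^c}$. This is a contradiction. \qed

\section{Proof of Lemma~\ref{lem:top}}\label{app:top}

For a node $S$, let $k_S=|T\cap S|$ and $e_\sigma(S)=|\Top_{k_S}(\sigma_S)\setminus T|$. This is zero at the leaves. For an internal node with children $A$ and $B$, let
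\[
g_\sigma(S)=|p_\sigma(S,k_S)-k_A|.
\]
The first $k_S$ items of $\sigma_S$ consist of the first $k_A+j$ items of $\sigma_A$ and the first $k_B-j$ items of $\sigma_B$, where $|j|=g_\sigma(S)$. Hence $e_\sigma(S)\le e_\sigma(A)+e_\sigma(B)+g_\sigma(S)$. Summing over the internal nodes gives
\begin{equation}\label{eq:sum}
|\Top_k(\hat\sigma)\sd T|=2e_{\hat\sigma}([n])\le2\sum_S g_{\hat\sigma}(S)\le4\,\E_{\sigma\sim\lambda}\sum_Sg_\sigma(S).
\end{equation}
The last step holds because, with probability at least $1/2$, the value $p_\sigma(S,k_S)$ is at least as far from $k_A$ as its median is.

Fix $\sigma$ and put $Z=\Top_k(\sigma)\sd T$. The set $S\cap\Top_k(\sigma)$ is an initial segment of $\sigma_S$. Adjusting its length to $k_S$ adds at most $|S\cap(T\setminus\Top_k(\sigma))|$ items, so $e_\sigma(S)\le|S\cap Z|$. Also, $\Top_{k_S}(\sigma_S)$ arises from $T\cap S$ by replacing $e_\sigma(S)$ items. Therefore
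\[
g_\sigma(S)\le e_\sigma(S)\le|S\cap Z|.
\]
Each item lies in at most $h$ internal nodes, so $\sum_Sg_\sigma(S)\le h|Z|$. With \eqref{eq:sum}, this proves 1).

In Algorithm~2, the internal nodes are the sets $S_t$ of the $t$ earliest items, and $A$ consists of the latest item $x_t$ of $S_t$. Thus $g_\sigma(S_t)$ indicates whether $x_t$ belongs to $\Top_{k_{S_t}}(\sigma_{S_t})\sd(T\cap S_t)$, a set of size $2e_\sigma(S_t)$. Given $S_t$, the item $x_t$ is uniform in it. Hence
\[
\E\, g_\sigma(S_t)\le\frac2t\,\E|S_t\cap Z|=\frac{2|Z|}n.
\]
Summing over $t$ and using \eqref{eq:sum} proves 2). \qed

\section{Proof of Lemma~\ref{lem:decode}}

Let $\delta_x=\hat\bfc(x)-\bfc_\pi(x)$. Starting from $x$, walk along $\pi$ until $|\delta_x|$ items of $I_x$ have been met. Walk upward if $\delta_x>0$ and downward if $\delta_x<0$. There are enough such items because $0\le\hat\bfc(x)\le|I_x|$. Let $\ell_x$ be the number of steps, with $\ell_x=0$ if $\delta_x=0$.

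\medskip\noindent\textbf{Step 1: a deterministic bound.} We claim that
\begin{equation}\label{eq:hybrid}
d_\tau(\hat\sigma,\pi)\le\sum_x(2\ell_x-|\delta_x|).
\end{equation}
List the items as $x_1,\dots,x_n$ in order of time. Let $\pi_t$ have code $\hat\bfc$ on $x_1,\dots,x_t$ and code $\bfc_\pi$ on the remaining items. Then $\pi_0=\pi$ and $\pi_n=\hat\sigma$.

The final position of an item depends only on its own coordinate and those of later items. So the items later than $x=x_t$ have the same positions in $\pi_{t-1}$, $\pi_t$ and $\pi$, and the position of $x$ in $\pi_{t-1}$ is $\pi(x)$. Consequently $I_x$ occupies the same set of positions in $\pi_{t-1}$ as in $\pi$. The relative order of $I_x$ is the same in $\pi_{t-1}$ and $\pi_t$.

From $\pi_{t-1}$ to $\pi_t$, the item $x$ therefore moves $\ell_x$ positions and changes order with $\ell_x$ items. Of these, $|\delta_x|$ are earlier items, and each shifts to the neighboring position among those held by $I_x\cup\{x\}$. The other $\ell_x-|\delta_x|$ are later items. They stay in place, and each is passed by exactly one shifted item. No other pair changes order. Thus $d_\tau(\pi_{t-1},\pi_t)=2\ell_x-|\delta_x|$, which gives \eqref{eq:hybrid}.

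\medskip\noindent\textbf{Step 2: a correlation inequality.}
Fix $x$ and condition on $U_x=p$. The set $I_x$ then contains each other item independently with probability $p$, and $\delta_x$ is a function of this set.

For $y\ne x$, let $N_y$ count the items of $I_x$ strictly between $x$ and $y$ in $\pi$. Let $V_y$ be the event that the walk visits $y$. This event is $\{N_y<\delta_x\}$ if $y$ is above $x$ in $\pi$, and $\{N_y<-\delta_x\}$ otherwise. We have
\[
\ell_x=\sum_{y\ne x}\mathbf 1[V_y],\qquad|\delta_x|=\sum_{y\ne x}\mathbf 1[V_y,\ y\in I_x].
\]

Consider adding $y$ to $I_x$ while keeping the other memberships fixed. This leaves $N_y$ unchanged. It raises every $\bfc_\sigma(x)$ by $0$ or $1$, so it raises the median $\hat\bfc(x)$ by $0$ or $1$. If $y$ is above $x$ in $\pi$, then $\bfc_\pi(x)$ is unchanged and $\delta_x$ does not decrease. If $y$ is below $x$, then $\bfc_\pi(x)$ rises by $1$ and $-\delta_x$ does not decrease.

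In both cases $\mathbf 1[V_y]$ is nondecreasing in $\mathbf 1[y\in I_x]$. Hence $\mathbb P[V_y,\ y\in I_x]\ge p\,\mathbb P[V_y]$. Summing over $y$ gives
\[
\E[\ell_x\mid U_x=p]\le\frac1p\,\E\big[|\delta_x|\bigm|U_x=p\big].
\]
Substituting this into \eqref{eq:hybrid} proves the lemma. \qed

\section{Proof of the Main Results}

\subsection{Proof of Theorem~\ref{thm:class}}

\emph{3) implies 1) and 2).} Use the notation of Appendix~\ref{app:top}. Every $\sigma\in F_T$ has $p_\sigma(S,k_S)=k_A$ at each internal node. If a majority of the inputs lie in $F_T$, the medians satisfy the same equations. The first inequality in \eqref{eq:sum} then gives $\hat\sigma\in F_T$. Condition 2) follows from Lemma~\ref{lem:top} and the triangle inequality.

\emph{Each of 1) and 2) implies admissibility.} For 1), this is the case of three voters. For 2), suppose that $\sigma,\pi\in F_T$ but $\mu(\sigma,\pi,\rho)\notin F_T$. The profile with $r$ copies of $\sigma$, $r$ copies of $\pi$ and one copy of $\rho$ has this same median for every $r\ge1$. Its cost under $D_{|T|}$ is at least $4r$, while $\sigma$ costs at most $n$. So the top-set ratio is infinite.

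\emph{Admissibility implies 3).} Let $\cT$ be the tree given by Lemma~\ref{lem:hex}. The merge code of $\cT$ is admissible by the first paragraph. If $\cT$ displays $ab|c$, let $S$ be the smallest node containing the three items. In a leading hexagon on these items, the coordinate $p_\sigma(S,1)$ detects whether $c$ is first. So the type of this hexagon under the merge code is $ab|c$. By Lemma~\ref{lem:hex}, the two codes have the same type on every hexagon. It remains to show that the types of an admissible code determine its walls.

Relate two edges if they lie in a common square or hexagon and have the same wall, and take the equivalence relation this generates. In a square the related edges are the opposite ones, and in a hexagon they are given by the type. The equivalence classes therefore depend only on the types. Each class meets every square and every hexagon in $0$ or $2$ edges.

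The Coxeter presentation of $\Sn$ says that the relations among adjacent swaps are generated by cancellation, commutation and the braid relation~\cite{bjorner}. So squares and hexagons span the cycle space of the graph over $\mathbb F_2$. Each class thus meets every cycle in an even number of edges, which makes it an edge cut.

This cut is contained in the set of edges cut by one wall. By Lemma~\ref{lem:conn}, that set is a minimal nonempty cut, so the two are equal. Every wall cuts some edge, so the walls correspond exactly to the classes. The two codes therefore have the same walls and the same rule.

\emph{Uniqueness.} In a hexagon of type $ab|c$, the median of either cyclic triple of orders has $c$ in the middle. The rule thus determines all displayed triples. These determine the tree, and there are $(2n-3)!!$ trees~\cite{semple}.

\emph{Independent coordinates.} Say that two walls \emph{cross} if each side of one meets each side of the other. In a product, two walls cross exactly when they come from different coordinates. Not crossing is then an equivalence relation, whose classes are the nonconstant coordinates.

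Suppose that a node $S$ of $\cT$ has children with $|A|,|B|\ge2$. The walls ``the first item of $S$ is in $A$'' and ``the last item of $S$ is in $B$'' cross. The wall ``all of $A$ is above all of $B$'' crosses neither. This contradicts transitivity, so $\cT$ is a caterpillar.

Hence $f$ has the walls of a Lehmer code, and the equivalence classes match up the coordinates of the two codes. The walls of one coordinate determine its level sets, and they determine the order of these sets up to reversal. This proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:height}}

\emph{Upper bounds.} Apply Lemma~\ref{lem:top} to a set $T$ that is optimal for $D_k$. The triangle inequality gives top-set ratio at most $4h+1$. Next, let $\pi$ minimize $D$. Apply the lemma to each $\Top_k(\pi)$ and sum using \eqref{eq:foot}:
\[
d_\tau(\hat\sigma,\pi)\le d_S(\hat\sigma,\pi)\le4h\,\E_{\sigma\sim\lambda}d_S(\sigma,\pi)\le\frac{8h}m\,D(\Sigma,\pi).
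\]
So the Kemeny ratio is at most $8h+1$.

\emph{Lower bounds.} Label a deepest leaf $1$. Going up from it to the root, pick one leaf from each subtree that branches off, and label these $2,\dots,h+1$. Consider a block in which these items occupy the first $h+1$ positions. By the mutual majority criterion, profiles in the block have their output in the block. The triples displayed on these items are those of a caterpillar. By the proof of Theorem~\ref{thm:class}, the rule on the block is the median LCA with insertion order $1,\dots,h+1$.

Let $\pi=1\,3\,5\cdots6\,4\,2$ list the odd labels in increasing order and then the even labels in decreasing order. Obtain $\sigma$ from $\pi$ by moving item $1$ to the bottom of the block. Let $\rho$ be the reversal of $\pi$ within the block. For $2\le t\le h+1$,
\[
\bfc_\pi(t)=\Big\lfloor\frac{t-1}2\Big\rfloor,\qquad
\bfc_\rho(t)=\Big\lceil\frac{t-1}2\Big\rceil,\qquad
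\bfc_\sigma(t)=\Big\lfloor\frac{t-1}2\Big\rfloor+1.
\]
On the profile with $r$ copies of $\pi$, $r$ copies of $\sigma$ and one copy of $\rho$, the output is therefore $\rho$.

We have $d_\tau(\pi,\sigma)=h$ and $d_\tau(\rho,\pi)+d_\tau(\rho,\sigma)=2\binom{h+1}2-h=h^2$. So $\rho$ costs $rh^2$, while $\pi$ costs $rh+\binom{h+1}2$. The quotient tends to $h$ as $r\to\infty$.

For $k=\lceil(h+1)/2\rceil$, the symmetric difference of the top-$k$ sets has size $2$ for $\pi$ and $\sigma$, and size at least $h$ for $\pi$ and $\rho$. Under $D_k$, the output costs at least $r(2h-2)$, while $\pi$ costs at most $2r+n$. This gives the bound $h-1$.

Every tree has height at least $\log_2n$, a balanced tree has height $\lceil\log_2n\rceil$, and a caterpillar has height $n-1$. Statements 1) and 2) now follow from Theorem~\ref{thm:class}. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

We prove the bound for an arbitrary distribution $\lambda$. For each pair of items, fix a majority direction, and let $w_{xy}=w_{yx}$ be the probability under $\lambda$ of the opposite direction. Let $\bfc^*(x)$ count the items of $I_x$ that these directions place below $x$. A median minimizes the mean absolute deviation, so for every choice of the times
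\[
\E_{\pi\sim\lambda}|\hat\bfc(x)-\bfc_\pi(x)|\le\E_{\pi\sim\lambda}|\bfc^*(x)-\bfc_\pi(x)|\le\sum_{y\in I_x}w_{xy}.
\]
Given $U_x=p$, the right side has expectation $p\sum_{y\ne x}w_{xy}$. Averaging Lemma~\ref{lem:decode} over $\pi\sim\lambda$ gives
\begin{equation}\label{eq:three}
\E\,\E_{\pi\sim\lambda}d_\tau(\hat\sigma,\pi)\le\int_0^1(2-p)\,dp\;\sum_x\sum_{y\ne x}w_{xy}=3\sum_{x<y}w_{xy}.
\end{equation}
Every permutation has mean distance at least $\sum_{x<y}w_{xy}$ from $\pi\sim\lambda$. This proves the Kemeny bound. The top-set bound follows from part 2) of Lemma~\ref{lem:top} and the triangle inequality.

Now consider a random code with independent coordinates and finite top-set ratio. There are finitely many possible rules, since the walls determine the rule. Each rule of positive probability must itself have finite top-set ratio. By Theorem~\ref{thm:class}, it is the median LCA for some insertion order.

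Both objectives are invariant under relabeling the items. Averaging the random rule over all relabelings therefore increases neither worst-case ratio. This averaging makes the insertion order uniform, so the result is Algorithm~2. \qed

\subsection{Proof of Theorem~\ref{thm:partial}}

Let $\sigma_i'$ be obtained from $\sigma_i$ by breaking ties uniformly at random. For every permutation $\rho$ we have $\E\,d_\tau(\sigma_i',\rho)=d_K(\sigma_i,\rho)$. The first claim follows from \eqref{eq:three}.

Let $\beta$ be an optimal partial ranking, with cost $\mathrm{OPT}$. Let $T_j$ be the union of its first $j$ buckets, and let $v_j$ be the difference between the average positions of buckets $j+1$ and $j$. For a permutation $\rho$, let $b(\rho)$ be the result of cutting $\rho$ into buckets of the same sizes as those of $\beta$. Then
\begin{equation}\label{eq:bucket}
d_S(b(\rho),\beta)=\sum_jv_j\,|\Top_{|T_j|}(\rho)\sd T_j|.
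\end{equation}

The position vectors of $b(\sigma_i')$ and $\sigma_i$ are both nondecreasing along $\sigma_i'$, and the position vector of $\beta$ is a rearrangement of the first. Matching two lists of numbers in sorted order minimizes their $\ell_1$ distance. Hence $d_S(b(\sigma_i'),\sigma_i)\le d_S(\beta,\sigma_i)$, and so
\[
d_S(b(\sigma_i'),\beta)\le2d_S(\sigma_i,\beta)\le4d_K(\sigma_i,\beta).
\]
Applying part 2) of Lemma~\ref{lem:top} to each term of \eqref{eq:bucket} yields
\[
\E\,d_K(b(\hat\sigma),\beta)\le\E\,d_S(b(\hat\sigma),\beta)\le\frac8m\sum_{i=1}^m\E\,d_S(b(\sigma_i'),\beta)\le\frac{32\,\mathrm{OPT}}m.
\]
By the triangle inequality, $b(\hat\sigma)$ has expected cost at most $33\,\mathrm{OPT}$. The best cut of $\hat\sigma$ costs no more. \qed

\begin{thebibliography}{99}

\bibitem{kemeny} J.~G. Kemeny, ``Mathematics without numbers,'' \emph{Daedalus}, vol.~88, no.~4, pp.~577--591, 1959.

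\bibitem{dwork} C.~Dwork, R.~Kumar, M.~Naor, and D.~Sivakumar, ``Rank aggregation methods for the web,'' in \emph{Proc. WWW}, 2001, pp.~613--622.

\bibitem{ailon} N.~Ailon, M.~Charikar, and A.~Newman, ``Aggregating inconsistent information: ranking and clustering,'' \emph{Journal of the ACM}, vol.~55, no.~5, 2008.

\bibitem{coppersmith} D.~Coppersmith, L.~Fleischer, and A.~Rudra, ``Ordering by weighted number of wins gives a good ranking for weighted tournaments,'' in \emph{Proc. SODA}, 2006, pp.~776--782.

\bibitem{kenyon} C.~Kenyon-Mathieu and W.~Schudy, ``How to rank with few errors,'' in \emph{Proc. STOC}, 2007, pp.~95--103.

\bibitem{li} P.~Li, A.~Mazumdar, and O.~Milenkovic, ``Efficient rank aggregation via Lehmer codes,'' in \emph{Proc. AISTATS}, 2017; arXiv:1701.09083.

\bibitem{korba} A.~Korba, A.~Garcia, and F.~d'Alch\'e-Buc, ``A structured prediction approach for label ranking,'' in \emph{Proc. NeurIPS}, 2018; arXiv:1807.02374.

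\bibitem{sima} J.~Sima, V.~Rana, and O.~Milenkovic, ``Federated aggregation of Mallows rankings: a comparative analysis of Borda and Lehmer coding,'' arXiv:2409.00848, 2024.

\bibitem{diaconis} P.~Diaconis and R.~L. Graham, ``Spearman's footrule as a measure of disarray,'' \emph{Journal of the Royal Statistical Society, Series B}, vol.~39, pp.~262--268, 1977.

\bibitem{fagin} R.~Fagin, R.~Kumar, M.~Mahdian, D.~Sivakumar, and E.~Vee, ``Comparing and aggregating rankings with ties,'' in \emph{Proc. PODS}, 2004, pp.~47--58.

\bibitem{bandelt} H.-J. Bandelt and J.~Hedl\'{\i}kov\'a, ``Median algebras,'' \emph{Discrete Mathematics}, vol.~45, pp.~1--30, 1983.

\bibitem{nehring} K.~Nehring and C.~Puppe, ``The structure of strategy-proof social choice, Part I: General characterization and possibility results on median spaces,'' \emph{Journal of Economic Theory}, vol.~135, pp.~269--305, 2007.

\bibitem{bouvel} M.~Bouvel, L.~Ferrari, and B.~E. Tenner, ``Between weak and Bruhat: the middle order on permutations,'' \emph{Graphs and Combinatorics}, 2025.

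\bibitem{schwob} L.~Schwob, ``Middle orders: all distributive lattices between weak and Bruhat orders,'' preprint.

\bibitem{wang} D.~Wang, A.~Mazumdar, and G.~W. Wornell, ``Compression in the space of permutations,'' \emph{IEEE Transactions on Information Theory}, vol.~61, 2015; arXiv:1406.7435.

\bibitem{phung} X.~K. Phung and S.~Hamel, ``Robust large-scale approximate solutions of the constrained Kemeny aggregation ranking problem,'' arXiv:2611.34873, 2026.

\bibitem{bjorner} A.~Bj\"orner and F.~Brenti, \emph{Combinatorics of Coxeter Groups}, Springer, 2005.

\bibitem{semple} C.~Semple and M.~Steel, \emph{Phylogenetics}, Oxford University Press, 2003.

\end{thebibliography}
\end{document}
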